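# Small Duality Gaps and Hidden Convexity: Sharp Estimates in Abstract Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how nonconvex an abstract convexity can be if all its duality gaps are small. Let $\mathcal L$ be a vector space of bounded functions on an arbitrary set $X$, of finite dimension $n\ge2$ modulo constants, normed by oscillation. Let $\gamma$ be the worst Fenchel duality gap for a sum of two abstract convex functions with slopes of norm at most one. Let $\nu$ be the Hausdorff distance between the evaluation image of $X$ and its convex hull. When $X$ is connected and the elements of $\mathcal L$ are continuous, we prove that, as $\gamma\to0$,

$$\nu=O\Big(\gamma\log\frac1\gamma\Big)\quad\text{if } n=2,\qquad \nu=O\Big(n^6\gamma\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\Big)\quad\text{if } n\ge3 .$$

In every fixed dimension the order in $\gamma$ is the best possible. For arbitrary $X$ the same estimates hold with one additional term, linear in the largest gap in the range of a normalized abstract linear function. This term and $\gamma$ are in turn bounded by multiples of $\nu$.

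## Contents

1. Introduction
2. Preliminaries on Abstract Duality
   - 2.1 Abstract Linear Space and Its Defects
   - 2.2 Geometric Model
3. Conditions for Small Duality Gap
4. From Small Duality Gap to Convexity
   - 4.1 Balanced Cuts
   - 4.2 Refinement Rules
   - 4.3 Crossing Segments
   - 4.4 Proof of the Main Estimate
5. Examples

References

## 1 Introduction

Abstract convexity studies upper envelopes of the vertical shifts of functions from a prescribed family $\mathcal L$ [18]. Conjugates, subdifferentials and weak duality are available for every such family. Its usefulness in nonconvex optimization therefore depends largely on the size of the duality gap.

Jeyakumar, Rubinov and Wu [13] derived duality and sum rules from the additivity of the epigraphs of conjugates. Bui, Burachik, Kruger and Yost [4], extending [3], characterized zero duality gap by $\varepsilon$-subdifferentials. They also obtained a sum rule from the weaker condition

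$$\operatorname{cl}^*(\operatorname{epi}f^*+\operatorname{epi}g^*)=\operatorname{epi}(f+g)^*,\tag{1}$$

which they verified for a one-dimensional family. Further calculus rules under additivity assumptions appear in [6]. These results concern given functions and a gap that is exactly zero. They leave open how much nonconvexity a family $\mathcal L$ can accommodate while keeping all its duality gaps small.

One direction is classical in spirit. Embed $X$ in the dual of $\mathcal L$ by evaluation. If the image is within distance $\nu$ of its convex hull, then the worst normalized gap $\gamma$ is at most $2\nu$. Upper bounds on duality gaps in terms of nonconvexity go back to the Shapley–Folkman–Starr theorem [19] and to Aubin and Ekeland [1]; see [2, 5] for later bounds and [9] for measures of nonconvexity.

We prove a converse. The difficulty is that abstract conjugates are suprema over $X$, so the dual problem already takes account of the holes in the image. For the vertices of a simplex there is no gap at all.

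Our main result, Theorem 4, applies to every finite-dimensional vector space of bounded functions with $n\ge 2$. It states that

$$\tfrac12\max\{\gamma,\kappa\}\le\nu\le Cn^6\big(\kappa+\psi_n(\gamma)\big).$$

Here $\kappa$ measures the failure of the intermediate value property in $\mathcal L$, and it vanishes for continuous functions on a connected space. The modulus $\psi_n(\gamma)$ has order $\gamma\log(1/\gamma)$ for $n=2$, and order $\gamma\log(1/\gamma)/\log\log(1/\gamma)$ for $n\ge3$. Theorem 5 shows that both orders are attained.

The number $\nu$ is also the worst error made by replacing the image of $X$ with its convex hull when minimizing a 1-Lipschitz convex function. Thus, when $\kappa=0$ and the dimension is fixed, abstract Fenchel duality improves on plain convex relaxation in the worst case by at most a logarithmic factor. An unbounded improvement does occur.

The closest geometric results known to us concern planar sets that contain the crossing points of their segments. The finite ones are classified in [8], density of iterated crossings is proved in [10, 15], and [15] also uses approximate crossings. We use crossings with errors, in all dimensions. Our fixed point argument is related to the Fenchel–Bunt theorem on connected sets (see [11]) and to barycentric cuts [16]. The passage from midpoints to convex hulls follows the Hyers–Ulam theory of approximate convexity [7, 12].

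Section 2 introduces the three quantities and their geometric meaning. Section 3 states the results and their consequences for duality. Section 4 proves the main estimate. Section 5 constructs the extremal examples.

## 2 Preliminaries on Abstract Duality

### 2.1 Abstract Linear Space and Its Defects

Throughout, $X$ is a nonempty set and $\mathcal L$ is a finite-dimensional vector space of bounded real functions on $X$. Put
$$\mathcal H:=\{l+c:l\in\mathcal L,\ c\in\mathbb R\},\qquad n:=\dim(\mathcal H/\mathbb R),$$
and assume $n\ge1$. The oscillation $\operatorname{osc}l:=\sup_Xl-\inf_Xl$ is a norm on $\mathcal H/\mathbb R$.

**Definition 1.** We denote by $\mathcal C$ the class of real-valued functions of the form $\sup_j(l_j+c_j)$, where $l_j\in\mathcal L$, $c_j\in\mathbb R$ and $\operatorname{osc}l_j\le1$. For $f\in\mathcal C$, set
$$f^*(l):=\sup_X(l-f),\qquad \partial_\varepsilon f(x):=\{l\in\mathcal L:f^*(l)+f(x)\le l(x)+\varepsilon\}.$$
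The *duality gap* of $f_1,\dots,f_m\in\mathcal C$ is
$$\operatorname{gap}(f_1,\dots,f_m):=\inf_X\sum_{i=1}^mf_i-\sup_{l_1+\dots+l_m=0}\ \sum_{i=1}^m-f_i^*(l_i).$$

This is the gap studied in [4]. It is positively homogeneous in $(f_1,\dots,f_m)$, so a normalization such as the bound on slopes is needed.

**Definition 2.** The *duality defect* of $\mathcal L$ is
$$\gamma:=\sup_{f,g\in\mathcal C}\operatorname{gap}(f,g).$$
The *range defect* $\kappa$ is the supremum of the lengths of the open intervals contained in $[\inf l,\sup l]\setminus l(X)$, over all $l\in\mathcal L$ with $\operatorname{osc}l\le1$. It is zero if there are no such intervals. The *nonconvexity* is
$$\nu:=\sup\ \inf_{x\in X}\ \sup_{\operatorname{osc}l\le1}\Big|l(x)-\sum_ja_jl(x_j)\Big|,$$
where the first supremum is over finite families $x_j\in X$ and weights $a_j\ge0$ with sum one.

If $X$ is a connected topological space and the elements of $\mathcal L$ are continuous, then $\kappa=0$.

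### 2.2 Geometric Model

Let $E$ be the dual of the normed space $\mathcal H/\mathbb R$, with closed unit ball $B$. Fix $\bar x\in X$ and define $e:X\to E$ by $e(x)(l):=l(x)-l(\bar x)$. Put
$$Y:=\operatorname{cl}e(X),\qquad K:=\operatorname{conv}Y.$$
Both sets are compact. The support function of $K-K$ is the oscillation, so $B=K-K$. Hence $Y$ spans $E$ affinely and has diameter one. The Lipschitz constant of an affine function $h$ on $E$ is
$$\|h\|=\max_Yh-\min_Yh.$$

The members of $\mathcal C$ are exactly the functions $F\circ e$ with $F:E\to\mathbb R$ convex and 1-Lipschitz. Moreover,
$$\nu=\max_{z\in K}\operatorname{dist}(z,Y),$$
and each component of $h(K)\setminus h(Y)$ has length at most $\kappa\|h\|$. These descriptions are unaffected by translating $Y$.

For convex $F:E\to\mathbb R$ and $z\in K$, define
$$\widehat F(z):=\inf\Big\{\sum_ja_jF(y_j):\ y_j\in Y,\ a_j\ge0,\ \sum_ja_j=1,\ \sum_ja_jy_j=z\Big\}.$$
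This is the largest convex function on $K$ that does not exceed $F$ on $Y$. In particular, $\widehat F\ge F$ on $K$.

**Proposition 3.** *The following statements hold.*

(i) *If $f_i=F_i\circ e$ with $F_i$ convex and 1-Lipschitz, then*
$$\operatorname{gap}(f_1,\dots,f_m)=\min_Y\sum_iF_i-\inf_K\sum_i\widehat F_i\le m\nu.\tag{2}$$

(ii) *We have $\gamma\le1$, $\nu\le1$ and $\max\{\gamma,\kappa\}\le2\nu$.*

(iii) *If $F,G$ are convex and $M$-Lipschitz, there is an affine function $h$ with $\|h\|\le3M$ and*
$$\min_Y(F+G)-M\gamma-G\le h\le F\quad\text{on }Y.\tag{3}$$

**Proof.** (i) For linear $\xi$ we have $\inf_K(\widehat F_i-\xi)=\min_Y(F_i-\xi)$. The functions $\widehat F_i$ have the same domain $K$, so the conjugate of their sum is the infimal convolution of their conjugates [17, Theorem 16.4]. This gives the equality. The inequality follows from $\widehat F_i\ge F_i$.

(ii) The multiplier $l=0$ gives $\gamma\le1$, and $\operatorname{diam}K=1$ gives $\nu\le1$. Part (i) gives $\gamma\le2\nu$. If $\|h\|\le1$, every point of $h(K)$ is within $\nu$ of $h(Y)$. Hence $\kappa\le2\nu$.

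(iii) Put $p:=\min_Y(F+G)$. For $\varepsilon>0$, there is a linear $\xi$ with
$$\min_Y(F-\xi)+\min_Y(G+\xi)\ge p-M\gamma-\varepsilon.$$
The function $\xi+\min_Y(F-\xi)$ satisfies (3) up to $\varepsilon$. These functions stay bounded on $Y$ as $\varepsilon\downarrow0$, so a subsequence converges to a function $h$ satisfying (3). If $y_0$ minimizes $F+G$ on $Y$, then
$$F(y_0)-M-M\gamma\le h\le F(y_0)+M\quad\text{on }Y.$$
Thus $\|h\|\le3M$. $\square$

We also use Auerbach's lemma in the following form: every two-dimensional normed space contains unit vectors $e_1,e_2$ with $\|a_1e_1+a_2e_2\|\ge\max\{|a_1|,|a_2|\}$ for all real $a_1,a_2$.

## 3 Conditions for Small Duality Gap

For $n=1$ we simply have $\nu=\kappa/2$. Assume from now on that $n\ge2$. For $0<t\le1$, put
$$\ell(t):=\log\frac{16}t,\qquad
\Lambda_n(t):=\begin{cases}\ell(t),&n=2,\\[2pt] \ell(t)/\log\ell(t),&n\ge3,\end{cases}
\qquad\psi_n(t):=t\Lambda_n(t),$$
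and set $\psi_n(0):=0$. The function $\Lambda_n$ is decreasing and greater than two. The function $\psi_n$ is continuous and increasing.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every nonempty set $X$ and every vector space $\mathcal L$ of bounded functions on $X$, of finite dimension $n\ge2$ modulo constants,*
$$\tfrac12\max\{\gamma,\kappa\}\le\nu\le Cn^6\big(\kappa+\psi_n(\gamma)\big).\tag{4}$$

**Theorem 5.** *For every $n\ge2$ and $t\in(0,1]$, there is a compact connected set $X\subset\mathbb R^n$ with nonempty interior such that the restrictions of the linear functions to $X$ satisfy*
$$\kappa=0,\qquad\gamma\le t,\qquad\nu\ge\frac1{32}\psi_n(t).$$

Together, the theorems show that the supremum of $\nu$ over the $n$-dimensional spaces with $\kappa=0$ and $\gamma\le t$ lies between $\psi_n(t)/32$ and $Cn^6\psi_n(t)$. We do not claim that the factor $n^6$ is optimal.

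Before giving the proofs, we relate (4) to the conditions in [4].

**Corollary 6.** *Under the assumptions of Theorem 4, the following statements hold.*

(i) *For every $m$ and all $f_1,\dots,f_m\in\mathcal C$,*
$$\operatorname{gap}(f_1,\dots,f_m)\le Cmn^6\big(\kappa+\psi_n(\gamma)\big).$$

(ii) *Let $0\le\varepsilon\le1/2$. If for all $f,g\in\mathcal C$ there is an $x\in X$ with $0\in\partial_\varepsilon f(x)+\partial_\varepsilon g(x)$, then $\nu\le Cn^6(\kappa+\psi_n(2\varepsilon))$.*

(iii) *The set $Y$ is convex if and only if $\kappa=0$ and (1) holds for all $f,g\in\mathcal C$.*

**Proof.** Part (i) follows from (2) and (4).

For (ii), take $l\in\partial_\varepsilon f(x)$ with $-l\in\partial_\varepsilon g(x)$. Adding the defining inequalities gives
$$f(x)+g(x)+f^*(l)+g^*(-l)\le2\varepsilon.$$
Hence $\gamma\le2\varepsilon$.

For (iii), the infimal convolution $f^*\Box g^*$ is finite and convex on $\mathcal L$, hence continuous. So (1) is equivalent to $(f+g)^*=f^*\Box g^*$. If this holds for all pairs, then $\gamma=0$, and together with $\kappa=0$ it gives $\nu=0$. Conversely, let $\nu=0$. Then $\kappa=0$, and by scaling (2) the pair $f-l,\ g$ has zero gap for every $l\in\mathcal L$. This is the required identity. $\square$

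## 4 From Small Duality Gap to Convexity

We first find a ball in which $Y$ is approximately dense. We then show that approximate density improves itself and spreads through crossings of segments. Finally we show that it reaches almost all of $K$.

### 4.1 Balanced Cuts

Put $N:=n+1$. Choose $y_0,\dots,y_n\in Y$ spanning a simplex of maximal volume, and move its centroid to the origin. Then $K\subset B$.

Let $\beta_0,\dots,\beta_n$ be the barycentric coordinates. Maximality gives $|\beta_i|\le1$ on $Y$, so $\|\beta_i\|\le2$. With $r:=1/(4N)$, it follows that
$$\beta_i(z)\ge\frac1{2N}\quad\text{and}\quad z+rB\subset K\qquad\text{for all }z\in rB.\tag{5}$$

**Lemma 7.** *If $z\in rB$ and $F,G$ are convex and $M$-Lipschitz, then*
$$\widehat{F+G}(z)\le\widehat F(z)+\widehat G(z)+5NM\gamma.$$

**Proof.** Let $h$ be an affine function supporting $\widehat{F+G}$ at the interior point $z$ of $K$. Then $h\le F+G$ on $Y$ and $h(z)\ge\min_Y(F+G)$. Therefore $\max_Kh-h(z)\le2M$, and (5) gives $\|h\|\le8NM$.

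The functions $F-h/2$ and $G-h/2$ are $5NM$-Lipschitz, and their sum is nonnegative on $Y$. By (3), there is an affine $h'$ such that
$$h/2+h'\le F,\qquad h/2-h'-5NM\gamma\le G\quad\text{on }Y.$$
The left-hand sides are thus minorants of $\widehat F$ and $\widehat G$. Add their values at $z$. $\square$

**Proposition 8.** *We have $rB\subset Y+\sigma_0B$, where $\sigma_0:=8N^3\kappa+40N^5\gamma$.*

**Proof.** Fix $z\in rB$. Put $\lambda_i:=\beta_i(z)$ and $w_i:=\beta_i/\lambda_i$. Then
$$w_i(z)=1,\qquad\sum_i\lambda_iw_i\equiv1,\qquad\|w_i\|\le4N.$$

*Step 1: one cut for each partition of the vertices.* Let $J$ be a nonempty proper subset of $\{0,\dots,n\}$. For probability vectors $p$ on $J$ and $q$ on its complement, define
$$h_{p,q}:=\sum_{i\in J}p_iw_i-\sum_{i\notin J}q_iw_i,\qquad Y_{p,q}:=\{y\in Y:|h_{p,q}(y)|\le8N\kappa\}.$$
We claim that $z\in\operatorname{conv}Y_{p,q}$ for some $p,q$.

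We have $h_{p,q}(z)=0$ and $\|h_{p,q}\|\le8N$. So zero either belongs to $h_{p,q}(Y)$ or lies between two of its points at distance at most $8N\kappa$. Hence the compact convex set
$$\Gamma(p,q):=\{y\in\operatorname{conv}Y_{p,q}:h_{p,q}(y)=0\}$$
is nonempty. By compactness of $Y$ and Carathéodory's theorem, $\Gamma$ has closed graph.

To $(p,q,y)$, with $y\in K$, assign all triples $(p',q',y')$ such that

- $p'$ maximizes $\sum_{i\in J}p_i'w_i(y)$;
- $q'$ maximizes $\sum_{i\notin J}q'_iw_i(y)$;
- $y'\in\Gamma(p,q)$.

This is a correspondence from a compact convex set to itself, with closed graph and nonempty convex values. By Kakutani's theorem [14], it has a fixed point $(p,q,y)$.

Since $h_{p,q}(y)=0$, the maxima of $w_i(y)$ over $J$ and over its complement have a common value $a\ge1$. If $w_i(y)<a$, the corresponding coordinate of $p$ or $q$ is zero. In that case $h_{p,q}(y_i)=0$, so $y_i\in Y_{p,q}$. Comparison of barycentric coordinates gives the convex combination
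$$z=\frac1a\,y+\sum_i\frac{(a-w_i(y))\lambda_i}{a}\,y_i.$$
This proves the claim. Writing $h_J:=h_{p,q}$, we obtain
$$\widehat{|h_J|}(z)\le8N\kappa.\tag{6}$$

*Step 2: the cuts determine $z$.* Let $y\ne z$. Arrange the numbers $w_i(y)$ in order, and let $J$ consist of the indices above a largest gap between consecutive values. Then
$$h_J(y)\ge\frac1n\Big(\max_iw_i(y)-\min_iw_i(y)\Big)\ge\frac1n\sum_i\lambda_i|w_i(y)-1|\ge\frac1n\|y-z\|.$$
In particular, the functions $h_J$ span the $n$-dimensional space of affine functions vanishing at $z$.

Choose $h_1,\dots,h_n$ among them with largest absolute determinant. By Cramer's rule, every $h_J$ is a combination of these with coefficients in $[-1,1]$. Consequently,
$$\|y-z\|\le nF(y)\quad\text{for all }y\in E,\qquad\text{where }F:=|h_1|+\dots+|h_n|.$$
All partial sums of $F$ are $8N^2$-Lipschitz. Repeated use of Lemma 7, together with (6), yields
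$$\min_YF\le\widehat F(z)\le8N^2\kappa+40N^4\gamma.$$
Hence $\operatorname{dist}(z,Y)\le\sigma_0$. $\square$

### 4.2 Refinement Rules

Theorem 4 is immediate if $\gamma>1/20$, because $\nu\le1$. For the rest of this section, fix $\eta\in(0,1]$ with $\eta\ge20\gamma$, and put
$$W:=Y+\eta B.$$

The first rule halves an error of any symmetric convex shape.

**Lemma 9.** *Let $D=-D$ be a compact convex set containing $\eta B$. If $z+500D\subset Y+D$, then $z\in Y+\frac12D$.*

**Proof.** Translate so that $z=0$, and let $|\cdot|$ be the norm with unit ball $D$. Take an Auerbach pair $e_1,e_2$ for this norm. Choose $x_i\in Y$ with $|x_i-4e_i|\le1$. Then
$$|x_i|\le5,\qquad|a_1x_1+a_2x_2|\ge2\max\{|a_1|,|a_2|\}.\tag{7}$$
Choose $u_i\in Y$ with $|u_i+99x_i|\le1$, and put $b_i:=(99x_i+u_i)/100$. Thus $|b_i|\le1/100$.

Let $F_i$ be the distance to $\mathbb Rx_i$ in the norm $|\cdot|$, and let $p:=\min_Y(F_1+F_2)$. The functions $F_i$ are $1/\eta$-Lipschitz in the original norm. By (3), some affine $h$ satisfies
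$$p-\tfrac1{20}-F_2\le h\le F_1\quad\text{on }Y.\tag{8}$$
In particular, $-|y|-1/20\le h(y)\le|y|$ on $Y$.

Let $M$ be the Lipschitz constant of $h$ for $|\cdot|$, attained in a unit direction $v$. Comparing the values of $h$ at points of $Y$ within distance one of $4v$ and $-4v$ gives $6M\le10+1/20$. Hence $M\le2$.

Since $F_i(x_i)=0$ and $F_i(u_i)\le1$, (8) gives
$$h(b_1)\le\tfrac1{100},\qquad h(b_2)\ge p-\tfrac1{20}-\tfrac1{100}.$$
Also $|h(b_1)-h(b_2)|\le4/100$. Therefore $p\le11/100$.

A minimizer $y\in Y$ can be written as $y=a_1x_1+r_1=a_2x_2+r_2$ with $|r_1|+|r_2|=p$. By (7), $|a_1|\le p/2$. Thus $|y|\le7p/2<1/2$. $\square$

Applying the lemma to balls of radii $\sigma,\sigma/2,\dots$ until the radius is at most $\eta$, we get, for every set $Z\subset E$ and every $\sigma\ge0$,
$$Z+1000\sigma B\subset Y+\sigma B\quad\Longrightarrow\quad Z\subset W.\tag{9}$$

**Lemma 10.** *Let $S_1,S_2$ be segments with endpoints in $W$ and $\operatorname{dist}(S_1,S_2)\le2\eta$. Then some $y\in Y$ satisfies*
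$$\operatorname{dist}(y,S_1)+\operatorname{dist}(y,S_2)\le15\eta.$$

**Proof.** Apply (3) to the two distance functions, and let $p$ be the minimum of their sum on $Y$. Since $\|h\|\le3$, the inequalities in (3) hold on $W$ with error at most $4\eta$. Evaluating at the endpoints gives $h\le4\eta$ on $S_1$ and $h\ge p-\gamma-4\eta$ on $S_2$. Hence $p-\gamma-8\eta\le6\eta$. $\square$

The second rule reduces an error along one direction by a large factor. It requires room in one transverse direction only.

**Lemma 11.** *Let $T\ge2$, $\|v\|\ge T\eta$ and $I:=[-v,v]$. Let $\|w\|\le1$ and $\operatorname{dist}(w,\mathbb Rv)\ge1/2$. If*
$$z+3TI+[-T^2\eta,T^2\eta]\,w\subset W+I,$$
*then $z\in Y+(256/T)I+256\eta B$.*

**Proof.** Write $(a,b)$ for the point $z+av+b\eta w$. By assumption, $W$ contains a point $(a_1,T)$ with $1\le a_1\le3$. It also contains a point $(-a_2,-T^2)$ with $|a_2-Ta_1|\le1$.

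The segment joining them crosses $a=0$ and lies on the line $b=ka+c$, where
$$k=\frac{T+T^2}{a_1+a_2},\qquad c=\frac{T(a_2-Ta_1)}{a_1+a_2}.$$
Since $T\le a_1+a_2\le3T+4$, we have $T/4\le k\le3T/2$ and $|c|\le1$. Replacing $w$ by $-w$ gives a second segment, on a line $b=-k'a-c'$, with the same bounds on $k'$ and $c'$.

Both segments pass within $\eta$ of $z$. By Lemma 10, there are $y\in Y$ and points $P=(a,ka+c)$ and $P'=(a',-k'a'-c')$ with
$$\|y-P\|+\|y-P'\|\le15\eta.$$
Thus
$$\big\|(a-a')v+(ka+k'a'+c+c')\eta w\big\|\le15\eta.$$
The assumptions on $w$ and $v$ give, successively,
$$|ka+k'a'+c+c'|\le30,\qquad|a-a'|\le45/T.$$

The number $(ka+k'a')/(k+k')$ lies between $a$ and $a'$ and has absolute value at most $64/T$. Hence $|a|\le109/T$ and $|ka+c|\le165$. It follows that $y-z\in(109/T)I+180\eta B$. $\square$

The two moduli in Theorem 4 arise in the next proposition. For $n\ge3$, a tube contains a transverse disc. Moving tangentially in this disc provides the room required by Lemma 11 at very little cost in radius.

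**Proposition 12.** *There is an absolute constant $C_1$ such that the following holds with*
$$\delta:=C_1\eta\Lambda_n(\eta).$$
*If $I=[-v,v]$ with $v\ne0$, if $\omega\ge\delta$, and if*
$$m+I+\omega B\subset Y+\frac{64\eta}{\omega}(I+\omega B),\tag{10}$$
*then $m+\frac\omega4B\subset W$.*

**Proof.** Put $Q:=\omega/\eta$, so that $Q\ge C_1\Lambda_n(\eta)\ge C_1$. Every requirement that $C_1$ be large will be independent of $n$, $\eta$ and $\omega$. Comparing diameters in (10) gives $\|v\|\le1$ once $Q\ge128$.

Write $Z\prec(\theta,\sigma)$ if $Z\subset Y+\theta I+\sigma B$. For $\sigma\ge\eta$, Lemma 9 says that
$$Z+500(\theta I+\sigma B)\prec(\theta,\sigma)\quad\Longrightarrow\quad Z\prec(\theta/2,\sigma/2).\tag{11}$$
Applying this $k$ times gives
$$Z+1000(\theta I+2^k\eta B)\prec(\theta,2^k\eta)\quad\Longrightarrow\quad Z\prec(2^{-k}\theta,\eta).\tag{12}$$
For large $C_1$, (10) and (12) with $k=6$ imply
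$$m+\tfrac12I+\tfrac{3\omega}4B\prec(1/Q,\eta).\tag{13}$$

**Case 1: $n=2$.** Apply (11) a total of $j:=1+\lceil\log_2(1/\eta)\rceil$ times, always with $\sigma=\eta$. The coefficient of $I$ in (13) decreases by at most $1000/Q$. The coefficient of $B$ decreases by $500j\eta$.

Since $j\le2\Lambda_2(\eta)$, these losses are at most $1/2$ and $\omega/2$ for large $C_1$. Therefore
$$m+\tfrac\omega4B\subset Y+2^{-j}I+\tfrac\eta2B\subset W.$$

**Case 2: $n\ge3$.** Take an Auerbach pair in a two-dimensional subspace of $E/\mathbb Rv$, and lift it to unit vectors $w_1,w_2\in E$. Put
$$O:=\{(aw_1+bw_2)/\sqrt2:a^2+b^2\le1\}\subset B.$$
Each $w$ on the boundary circle of $O$ satisfies $\operatorname{dist}(w,\mathbb Rv)\ge1/2$.

Set $T:=Q^{1/4}\ge2$ and $\theta_k:=T^{-k}/Q$. Let $j\ge0$ be the least integer with $\theta_j\|v\|<T\eta$. Since $Q\ge\ell(\eta)/\log\ell(\eta)\ge\sqrt{\ell(\eta)}$, we have
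$$j\le1+\frac{4\log(1/\eta)}{\log Q}\le1+8\Lambda_n(\eta)\le\frac{9Q}{C_1}.\tag{14}$$

Starting from $a_0=1/2$, $s_0=\omega/2$ and $t_0=\omega/4$, define, for $k<j$,
$$a_{k+1}:=a_k-\Big(3T+\frac{256000}T\Big)\theta_k,\qquad s_{k+1}:=s_k-256000\eta,\qquad t_{k+1}:=\sqrt{t_k^2-T^4\eta^2}.$$
We have $\sum_k\theta_k\le2/Q$ and $jT^4\eta^2=(j/Q)\omega^2$. By (14), for large $C_1$ all the $t_k$ are real, $a_j\ge0$ and $s_j\ge3\omega/8$.

We claim that, for $0\le k\le j$,
$$m+a_kI+s_kB+t_kO\prec(\theta_k,\eta).\tag{15}$$
For $k=0$ this follows from (13). Assume it for some $k<j$, and take
$$z\in m+(a_k-3T\theta_k)I+s_kB+o,\qquad o\in t_{k+1}O.$$
Choose $w$ on the boundary circle of $O$, orthogonal to $o$ in the Euclidean structure of that disc. By Pythagoras' theorem,
$$o+[-T^2\eta,T^2\eta]\,w\subset t_kO.$$
Lemma 11 therefore applies with $\theta_kv$ in place of $v$. It gives
$$m+(a_k-3T\theta_k)I+s_kB+t_{k+1}O\prec(256\theta_k/T,\,256\eta).$$
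Eight halvings, as in (12), now give (15) for $k+1$.

At $k=j$ we obtain
$$m+\tfrac{3\omega}8B\subset Y+(T+1)\eta B.$$
For large $C_1$ we have $1000(T+1)\eta\le\omega/8$, and (9) completes the proof. $\square$

### 4.3 Crossing Segments

We keep the number $\delta$ from Proposition 12. Two long segments crossing at a small angle locate a point of $Y$ only up to a long, thin error. Proposition 12 removes that error.

**Proposition 13.** *Let $m,e_1,e_2\in E$, $c\ge1$ and $\omega\ge8\delta$. Suppose that*
$$\|a_1e_1+a_2e_2\|\ge\omega(|a_1|+|a_2|)\quad\text{for all }a_1,a_2\in\mathbb R,\tag{16}$$
*and that*
$$m-ce_i\in W,\qquad m+e_i+\omega B\subset W\qquad(i=1,2).$$
*Then $m+\frac\omega{32}B\subset W$.*

**Proof.** Put $U_i:=[-\frac14,\frac14]e_i+\frac\omega4B$ and $U:=U_1\cap U_2$. Given $z\in m+U$, write
$$z=m+\theta_ie_i+b_i,\qquad|\theta_i|\le\tfrac14,\quad\|b_i\|\le\tfrac\omega4.$$
Set $e_i':=e_i+b_i/(c+\theta_i)$, so that $\|e_i'-e_i\|\le\omega/3$. The point $z$ lies on the segment of direction $e_i'$ with endpoints
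$$m-ce_i\qquad\text{and}\qquad m+e_i+\frac{c+1}{c+\theta_i}b_i.$$
Both endpoints belong to $W$, because $(c+1)/(c+\theta_i)\le8/3$.

By Lemma 10, there is $y\in Y$ such that
$$y-z=a_ie_i'+r_i\quad(i=1,2),\qquad\|r_1\|+\|r_2\|\le15\eta.$$
Subtracting the two expressions and using (16) gives $\frac{2\omega}3(|a_1|+|a_2|)\le15\eta$. Hence
$$|a_i|\le\frac{45\eta}{2\omega},\qquad\|y-z-a_ie_i\|\le\frac{45\eta}2.$$
So $y-z\in(90\eta/\omega)U_i$ for both $i$. We have shown that
$$m+U\subset Y+\frac{90\eta}\omega U.\tag{17}$$

Let $\theta:=\max\{s:se_1\in U\}>0$, and put
$$I:=[-\tfrac\theta2,\tfrac\theta2]e_1,\qquad U':=I+\tfrac\omega8B.$$
By convexity, $U'\subset U$. Conversely, write $u\in U$ as $se_1+b$ with $\|b\|\le\omega/4$. Then $se_1=u-b\in2U$, so $|s|\le2\theta$. Thus $U\subset4U'$.

Now (17) gives $m+U'\subset Y+(360\eta/\omega)U'$. Proposition 12 applies with $\omega/8$ in place of $\omega$. $\square$

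Define the depth function $R(z):=\operatorname{dist}(z,E\setminus W)$. For $s>0$, the inequality $R(z)\ge s$ means that $z+sB\subset W$.

**Proposition 14.** *With $R_0:=48N\delta$, we have*
$$\operatorname{conv}\{z:R(z)\ge R_0\}\subset W.$$

**Proof.** Put $\delta_1:=16\delta$. We first show that
$$R(a),R(b)\ge\delta_1\quad\Longrightarrow\quad\frac{a+b}2\in W.\tag{18}$$
Let $m:=(a+b)/2$ and $v:=(b-a)/2$. The assertion is clear if $\|v\|\le\delta_1$. Otherwise choose $w$ with $\|w\|=\operatorname{dist}(w,\mathbb Rv)=\delta_1/2$.

For $x=\alpha v+\beta w$, we have $|\beta|\|w\|\le\|x\|$ and $|\alpha|\|v\|\le2\|x\|$. Thus
$$\|x\|\ge\frac{\delta_1}2\max\{|\alpha|,|\beta|\}.$$
It follows that $e_1:=w+v$ and $e_2:=w-v$ satisfy (16) with $\omega=\delta_1/2$. The points $m\pm e_i$ are $a\pm w$ and $b\pm w$. So Proposition 13 applies with $c=1$ and proves (18).

For $u\in B$, apply (18) to $a+(R(a)-\delta_1)u$ and $b+(R(b)-\delta_1)u$. This gives
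$$R\Big(\frac{a+b}2\Big)\ge\frac{R(a)+R(b)}2-\delta_1\qquad\text{whenever }R(a),R(b)\ge\delta_1.\tag{19}$$

Suppose next that $R(a),R(b)\ge s\ge3\delta_1$. We claim that $R\ge s-2\delta_1$ on $[a,b]$. Each interior dyadic point of the segment is the midpoint of an endpoint and a dyadic point with smaller denominator. By induction and (19), its depth is at least
$$\frac{s+(s-2\delta_1)}2-\delta_1=s-2\delta_1.$$
Continuity of $R$ proves the claim.

By Carathéodory's theorem, each point of the convex hull in the statement is obtained by at most $n$ successive combinations of two points. Its depth is therefore at least $3N\delta_1-2n\delta_1>0$. $\square$

### 4.4 Proof of the Main Estimate

**Proof of Theorem 4.** The lower bound is in Proposition 3. For the upper bound, put $\rho:=1/(16N)$. We prove that
$$\nu\le C_2\big(N^4\kappa+N^6\gamma+N^4\delta\big)\tag{20}$$
with an absolute constant $C_2$. Since $\nu\le1$, we may assume that $1000\sigma_0\le2\rho$ and $R_0\le\rho$.

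Proposition 8 and (9) give $2\rho B\subset W$. By Proposition 14, the compact convex set
$$A:=\operatorname{conv}\{z:R(z)\ge R_0\}$$
satisfies $\rho B\subset A\subset W$. Let $t\ge0$ be the least number with $(1-t)Y\subset A$. Since $K\subset B$, we have
$$t\le1-\rho,\qquad\nu\le t+\eta.\tag{21}$$

We claim that
$$t\le\max\Big\{\frac{4\kappa}\rho,\ \frac{32\cdot448\,R_0}{\rho^3}\Big\}.\tag{22}$$
Suppose otherwise. We will construct a point of depth at least $R_0$ outside $A$.

*Two points beyond a supporting hyperplane.* Choose $p\in Y$ with $(1-t)p$ on the boundary of $A$. Take a linear functional $\xi$ with $\xi\le1$ on $A$ and $\xi((1-t)p)=1$. Then $\|\xi\|\le1/\rho$.

The interval $[\xi(p)-t/2,\ \xi(p)-t/4]$ lies in $\xi(K)$, because $0\in K$ and $\xi(p)>1$. Its length exceeds $\kappa\|\xi\|$. Hence there is $p'\in Y$ with
$$\frac t4\le\xi(p)-\xi(p')\le\frac t2,\qquad\text{and so}\qquad\|p-p'\|\ge\frac{t\rho}4.\tag{23}$$

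*The crossing point.* Put $s:=t/8$ and $\lambda:=(1-s)(1-t)$. Then $\lambda\ge7\rho/8$ and $1-\lambda\le9t/8$.

Take a linear functional $\zeta$ of norm one with $\zeta(p-p')=0$. Choose $u$ with $\|u\|=|\zeta(u)|=\rho/2$, and choose its sign so that
$$\big|\zeta\big(2su-(1-\lambda)(p+p')\big)\big|\ge s\rho.\tag{24}$$
Define
$$m:=\frac{\lambda(p+p')+su}{1+\lambda},\qquad e_1:=\lambda(m-p),\qquad e_2:=\lambda(m-p').$$
Using $\lambda\xi(p)=1-s$, (23) and $\xi(u)\ge-1/2$, we get
$$\xi(m)\ge\frac{2-5s/2-t/2}{1+\lambda}\ge\frac{2-13t/16}{2-t}>1.$$
Thus $m\notin A$.

*The hypotheses of Proposition 13.* With $c:=1/\lambda$, we have $m-ce_1=p$ and $m-ce_2=p'$. Furthermore,
$$m+e_1+\frac{s\rho}2B=(1-s)(1-t)p'+s\Big(u+\frac\rho2B\Big)\subset A\subset W,$$
and the same holds with $e_2,p$ in place of $e_1,p'$.

It remains to check (16). Put
$$v:=e_1-e_2=\lambda(p'-p),\qquad w:=e_1+e_2=\frac{\lambda}{1+\lambda}\big(2su-(1-\lambda)(p+p')\big).$$
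By (23) and (24),
$$\|v\|\ge\frac{\lambda t\rho}4,\qquad\zeta(v)=0,\qquad|\zeta(w)|\ge\frac{\lambda t\rho}{16},\qquad\|w\|\le3\lambda t.$$
For $x=\alpha v+\beta w$, these inequalities give
$$|\beta|\le\frac{16\|x\|}{\lambda t\rho},\qquad|\alpha|\le\frac{\|x\|+|\beta|\|w\|}{\|v\|}\le\frac{196\|x\|}{\lambda t\rho^2}.$$
Writing $x=a_1e_1+a_2e_2$, we obtain
$$|a_1|+|a_2|=2\max\{|\alpha|,|\beta|\}\le\frac{448\|x\|}{t\rho^3}.$$

So (16) holds with $\omega:=t\rho^3/448$, and $32R_0<\omega\le s\rho/2$. Proposition 13 yields $R(m)\ge R_0$. Hence $m\in A$, a contradiction. This proves (22), and (20) follows from (21).

Finally, if $0<\gamma\le1/20$, take $\eta=20\gamma$. Then $\delta\le20C_1\psi_n(\gamma)$. If $\gamma=0$, let $\eta\downarrow0$, so that $\delta\to0$. In both cases (20) gives (4). $\square$

## 5 Examples

The extremal sets are obtained by cutting a logarithmic notch into an edge of a convex polytope. At each scale the notch looks shallow, while its total depth accumulates over many scales.

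Write points of $\mathbb R^n$ as $(x,w,y)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$. For $n=2$, the variable $w$ is absent and $|w|_\infty$ means zero. Given $0<\varepsilon\le1/16$, put
$$\varphi(x):=\varepsilon\log\max\{|x|,\varepsilon\},$$
$$X_\varepsilon:=\{(x,w,y):\ |x|\le1,\ \ |w|_\infty\le-y\le1,\ \ y\le\varphi(x)\}.$$
Let $\mathcal L$ consist of the restrictions of the linear functions.

The set $X_\varepsilon$ is compact and has nonempty interior. It is connected, since each of its points is joined within it to the convex base $y=-1$ by a vertical segment. Thus $\kappa=0$.

We identify $Y$ with $X_\varepsilon$. As $\varphi(\pm1)=0$, its convex hull is
$$K=\{(x,w,y):|x|\le1,\ |w|_\infty\le-y\le1\}.$$
The norm with unit ball $K-K$ satisfies
$$\max\{|x|/2,\,|y|\}\le\|(x,w,y)\|\le|x|+|w|_\infty+|y|.\tag{25}$$

**Proposition 15.** *Put $T:=1$ if $n=2$, and $T:=\log(1/\varepsilon)$ if $n\ge3$. For $X_\varepsilon$ we have*
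$$\nu\ge\frac\varepsilon2\log\frac1\varepsilon,\qquad\gamma\le\varepsilon(9+2\log T).$$

**Proof.** The origin belongs to $K$. A point of $Y$ with $|x|\le\sqrt\varepsilon$ has $|y|\ge\frac\varepsilon2\log\frac1\varepsilon$. Every other point of $Y$ has norm at least $\sqrt\varepsilon/2\ge\frac\varepsilon2\log\frac1\varepsilon$. This proves the first inequality.

For the second, fix $z=(a,c,b)\in K$. We construct points $z_+,z_-\in Y$, depending only on $z$, such that every convex 1-Lipschitz function $F$ satisfies
$$\frac{F(z_+)+F(z_-)}2\le\widehat F(z)+\varepsilon\big(2+\log(8T)\big).\tag{26}$$
Adding (26) for $F$ and $G$ and using (2) then gives the bound on $\gamma$.

Put $r:=\exp(b/\varepsilon)\le1$. For $|a'|\le1$, the point
$$P(a'):=\big(a',c,\min\{b,\varphi(a')\}\big)$$
belongs to $Y$. Moreover,
$$\max\{|a'|,\varepsilon\}\ge\frac r{8T}\quad\Longrightarrow\quad\|P(a')-(a',c,b)\|\le\varepsilon\log(8T).\tag{27}$$

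**Case 1: $\max\{|a|,\varepsilon\}\ge r/(4T)$.** Take $z_+=z_-=P(a)$. Then (26) follows from (27) and $F(z)\le\widehat F(z)$.

**Case 2: $\max\{|a|,\varepsilon\}<r/(4T)$.** Put
$$a_\pm:=a\pm\frac{3r}{8T},\qquad z_\pm:=P(a_\pm).$$
We have $r/(8T)\le|a_\pm|\le1$, so (27) applies.

Let $Z=(\xi,\chi,\zeta)$ be any random point of $Y$ with finitely many values and mean $z$. Set $V:=\mathbb E|\xi-a|$. The definition of $Y$ gives $\exp(\zeta/\varepsilon)\le|\xi-a|+r/4$. By Jensen's inequality,
$$r\le\mathbb E\exp(\zeta/\varepsilon)\le V+r/4.$$
Consequently,
$$V\ge\frac{3r}4,\qquad\mathbb E\exp\Big(\frac{\zeta-b}\varepsilon\Big)\le\frac{4V}{3r}.\tag{28}$$

Define
$$\sigma:=\operatorname{sign}(\xi-a),\qquad\tau:=\frac{\sigma-\mathbb E\sigma}2,\qquad\theta:=\frac{3r}{4TV}\le\frac1T.$$
Since $|\tau|\le1$ and $\mathbb E\tau=0$, the variables $1\pm\theta\tau$ are probability densities. Their barycentres
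$$m_\pm:=\mathbb E[(1\pm\theta\tau)Z]$$
satisfy, again by Jensen's inequality,
$$\frac{F(m_+)+F(m_-)}2\le\mathbb EF(Z).\tag{29}$$

We now locate $m_\pm$. Since $\mathbb E[\tau\xi]=V/2$, their first coordinates are exactly $a_\pm$. For the last coordinate, (28) and the inequality $\max\{u,0\}\le\exp u$ give
$$\theta|\mathbb E[\tau\zeta]|\le\frac\theta2\mathbb E|\zeta-b|=\theta\,\mathbb E\max\{\zeta-b,0\}\le\theta\varepsilon\frac{4V}{3r}\le\varepsilon.$$
If $n\ge3$, then $r>\varepsilon$ implies $-b<\varepsilon T$. Using $|\chi|_\infty\le-\zeta$, we get
$$\theta\,|\mathbb E[\tau\chi]|_\infty\le-\theta b\le\varepsilon.$$

By (25) and (27), it follows that
$$\|m_\pm-z_\pm\|\le\varepsilon\big(2+\log(8T)\big).$$
Combine this with (29) and take the infimum over $Z$. This proves (26). $\square$

**Proof of Theorem 5.** For $n=2$, take $\varepsilon=t/16$. Proposition 15 gives $\gamma\le t$ and $\nu\ge\psi_2(t)/32$.

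For $n\ge3$, write $\ell=\ell(t)$ and take $\varepsilon=t/(16\log\ell)$. Then $\log\ell>1$, and $T=\ell+\log\log\ell$ lies between $\ell$ and $2\ell$. Hence
$$\gamma\le13\varepsilon\log\ell\le t,\qquad\nu\ge\frac{\varepsilon\ell}2=\frac{\psi_n(t)}{32}.\qquad\square$$

We finish with two examples that explain the formulation of Theorem 4.

**Example 16.** The term $\kappa$ cannot be omitted. Let $X$ have $n+1$ points and let $\mathcal L=\mathbb R^X$. The multiplier $l=f$ closes the gap for every pair $f,g$, so $\gamma=0$. The set $Y$ consists of the vertices of a simplex, and $\nu=n/(n+1)$.

**Example 17.** The oscillation norm cannot be replaced by an arbitrary norm with the same constants. In Euclidean $\mathbb R^3$, let $Y$ be the polygonal path through
$$(1,0,0),\quad(0,0,0),\quad(0,0,\varepsilon),\quad(0,1,\varepsilon),\qquad 0<\varepsilon<1.$$
The point $(1/2,1/2,\varepsilon/2)$ lies in its convex hull, at distance at least $1/2$ from $Y$.

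Let $F,G$ be convex and 1-Lipschitz for the Euclidean norm, and put $p:=\min_Y(F+G)$. On each of the two long edges, choose an affine function between the concave function $p-G$ and the convex function $F$. The four vertices are affinely independent, so these two functions extend to a single affine function $h$ on $\mathbb R^3$. On the short edge,
$$p-G-\varepsilon\le h\le F+\varepsilon.$$
Every such duality gap is therefore at most $2\varepsilon$, while the Euclidean nonconvexity stays bounded away from zero.
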